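# Minimax Estimation of Smooth Interventional Densities in Hidden-Variable Causal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $L^2$ estimation of an identifiable interventional density $p(y\mid \mathrm{do}(a))$ in an arbitrary acyclic causal graph with hidden variables. Each observed variable takes values in a finite set or a cube, and their joint density is bounded away from zero and infinity. We show that every such estimand is a pathwise differentiable Hilbert-valued parameter, and that the variance of its regularized one-step estimator is controlled by an effective dimension $d^*$. This number can be read off the graph and may be far smaller than the number of continuous arguments of the estimand. Suppose that the relevant observed marginals have dimension at most $\bar d$ and Hölder smoothness $s>0$, and that the estimand has smoothness $u\ge s$. We construct a third-order estimator whose root mean squared error is at most of order
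$$
n^{-\frac{u}{2u+d^*}}\ \vee\ n^{-1\big/\left(1+\frac{d^*}{2\max(u,2s)}+\frac{\bar d}{4s}\right)}.
$$
For every graph, the first term is a minimax lower bound in the nested Markov model. It is also a lower bound in the hidden-variable model when $u$ is at least an explicit constant of the graph, which is zero if there are no hidden variables. In these cases it is the minimax rate whenever it dominates, as it does if $s\ge\bar d/4$. For each pair $(d^*,\bar d)$, we give a graph in which the full expression is the minimax rate for all $u\ge s>0$. Finally, we show that some restriction on $u$ is needed in the hidden-variable model: in Bell's graph, that model makes rough estimands polynomially easier to estimate.

## 1 Introduction

The question of which causal effects can be identified from observational data has a complete answer. Given a graph with hidden variables, an algorithm either returns a formula for $p(y\mid\mathrm{do}(a))$ or certifies that none exists (Tian and Pearl, 2002, 2003; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). Much less is known about how accurately an identified effect can be estimated. General estimators and sample complexity bounds are available for discrete variables (Jung et al., 2021; Bhattacharyya et al., 2021), and root-$n$ theory is available for counterfactual means in a large class of graphs (Bhattacharya et al., 2022).

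When a treatment or outcome is continuous, the estimand is a function, and rates have mostly been derived one estimand at a time. Examples include dose-response curves (Ernest and Bühlmann, 2015; Bonvini and Kennedy, 2022), counterfactual densities (Kennedy et al., 2023), and conditional average treatment effects (Kennedy et al., 2024; Liu and Neykov, 2026). All of these are identified by covariate adjustment.

Luedtke and Chung (2024) showed that such functions can be pathwise differentiable as elements of a Hilbert space even though their values at a point are not. They proposed a regularized one-step estimator for the common case where no efficient influence function (EIF) exists. Their variance bound is proportional to the number of basis functions used. They did not give lower bounds on the resulting rates, and they left the development of a higher-order theory as an open problem.

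In this work, we use their viewpoint to treat all identifiable interventional densities at once. The starting point is that most basis functions can contribute very little variance. The identifying formula is an integral of a product of factors, and a first-order perturbation changes only one factor at a time. Arguments of the estimand that do not appear in that factor cost nothing, by Bessel's inequality. What matters is therefore the largest number $d^*$ of continuous arguments that meet in a single factor. For example, consider the front-door graph with three scalar variables and an $s$-smooth observed density that is bounded away from zero. The estimand has two arguments and depends on a three-dimensional density. We show that its minimax rate is the one-dimensional rate $n^{-s/(2s+1)}$ for every $s>0$.

Several of our tools have precedents. Graph-dependent exponents are known for ordinary density estimation (Vandermeulen et al., 2024), and Luedtke (2024) developed a chain rule for pathwise differentiability. Estimating the terms of a Taylor expansion without bias is a classical device (Ibragimov et al., 1986; Birgé and Massart, 1995; Robins et al., 2008), with recent general treatments by Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026). The idea of truncating a cubic term according to pairs of resolutions is due to Kerkyacharian and Picard (1996). Our lower bounds adapt the parity models that Shpitser and Pearl (2006) used to prove non-identifiability, and the mixtures of Robins et al. (2009) and Kennedy et al. (2024).

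Assuming throughout that the observed density is bounded away from zero and infinity, we make the following contributions.

1. We show that every identifiable interventional density is pathwise differentiable in $L^2$, and that it has an EIF at all distributions if and only if $d^*=0$.
2. For a $u$-smooth estimand, we show that a regularized one-step estimator has error of order $n^{-u/(2u+d^*)}$ plus the squared $L^4$ error of arbitrary bounded nuisance estimators.
3. We construct a Hilbert-valued third-order estimator that attains the rate in the abstract for every graph and all $u\ge s>0$.
4. We prove the lower bound $n^{-u/(2u+d^*)}$ for every graph. It holds for all $u\ge s$ in the nested Markov model, and under the further condition $u\ge u_0$ in the hidden-variable model, where $u_0$ is explicit. This determines the minimax rate above an explicit threshold for $s$, which is never more than $\bar d/4$.
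5. We show that, below this threshold, no better bound depending only on $(d^*,\bar d,s,u)$ is possible. We also show that the hidden-variable and nested Markov models can have different minimax exponents when $u<u_0$.

Proofs are collected in the appendices.

## 2 Interventional densities and constructing estimators

### 2.1 Notation

Let $\mathcal G$ be an acyclic directed mixed graph on a finite vertex set $V$. Directed edges represent direct effects and bidirected edges represent hidden common causes. For $R\subseteq V$, let $\mathcal G[R]$ be the induced subgraph and let $\bar R$ be the union of $R$ and its parents in $\mathcal G$. A *district* of a graph is a connected component under its bidirected edges. Each vertex counts as its own ancestor.

Vertex $v$ has sample space $\mathcal X_v$, which is either $[0,1]^{d_v}$ or a finite set with at least two points. In the latter case $d_v=0$. We write $\mathcal X_R=\prod_{v\in R}\mathcal X_v$ and $d(R)=\sum_{v\in R}d_v$. All integrals, densities and norms $\|\cdot\|_t$ are taken with respect to uniform probability measures, so integrating out a coordinate is an average. We observe independent draws $Z_1,\dots,Z_n$, $n\ge3$, from a distribution $P$ on $\mathcal X_V$ with density $p$ and marginal densities $p_R$.

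Fix $0<s\le u$. The Hölder norm $\|f\|_{C^s}$ bounds the derivatives of $f$ up to order $\ell=\lceil s\rceil-1$ and the $(s-\ell)$-Hölder constants of those of order $\ell$, uniformly over the discrete coordinates. We fix a bound $L$ that exceeds a constant depending on $\mathcal G$, the sample spaces, $s$ and $u$. The constants $c,C>0$ depend only on these quantities and $L$, and may change from line to line.

Call $M$ *dyadic* if $M\in\{1,2,4,\dots\}$. For dyadic $M$, divide the continuous coordinates into cubes of side $1/M$. Let $\Pi_M$ be the orthogonal projection onto functions that, on each cube and for each value of the discrete coordinates, are polynomials of degree at most $\lceil u\rceil$ in each coordinate. Set $\Pi_{1/2}=0$. Let $\|f\|_{(M)}$ be the largest $C^s$ norm obtained by restricting $f$ to one of these cubes and rescaling that cube to unit size. Thus $\|f\|_{(1)}=\|f\|_{C^s}$.

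The operators $\Pi_M$ are uniformly bounded in the supremum norm. Taylor's theorem on each cube gives, for dyadic $\kappa\ge M$,
$$
\|f\|_\infty\le\|f\|_{(\kappa)}\le\|f\|_{(M)},\qquad
\|f-\Pi_\kappa f\|_{(\kappa)}\le C(M/\kappa)^s\|f\|_{(M)},\qquad
\|f-\Pi_\kappa f\|_\infty\le C\kappa^{-u}\|f\|_{C^u}. \tag{1}
$$

### 2.2 Identification and statistical models

A causal model for $\mathcal G$ attaches an independent hidden variable, with arbitrary distribution, to each bidirected edge. It attaches to each vertex $v$ a conditional density $f_v$ of $x_v$ given the parents of $v$ and the hidden variables on the edges that meet $v$. Fix disjoint sets $A,Y\subseteq V$ of treatments and outcomes, with $Y\neq\emptyset$. The observed and interventional densities are
$$
p=E\prod_{v\in V}f_v,\qquad p(y\mid\mathrm{do}(a))=\int E\prod_{v\notin A}f_v\;dx_{V\setminus(A\cup Y)},
$$
where $E$ averages over the hidden variables.

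Let $Y^*$ be the set of ancestors of $Y$ in $\mathcal G[V\setminus A]$, and let $\mathcal D$ be the set of districts of $\mathcal G[Y^*]$. For $D\in\mathcal D$, let $S(D)$ be the district containing $D$ in the subgraph induced by all ancestors of $Y$ in $\mathcal G$. Write $Q[R]=E\prod_{v\in R}f_v$, which is a function of $x_{\bar R}$. We use three facts from Tian and Pearl (2002, 2003). They are stated there for discrete variables, and their proofs apply to densities by Fubini's theorem.

- The interventional density equals $\int\prod_{D\in\mathcal D}Q[D]\,dx_{Y^*\setminus Y}$.
- Each $Q[S(D)]$ is a product of observed conditional densities that involve only variables in $\overline{S(D)}$.
- When the identification algorithm succeeds, it expresses each $Q[D]$ in terms of $Q[S(D)]$ through finitely many products, quotients and averages.

We assume that the algorithm succeeds. By its completeness (Shpitser and Pearl, 2006; Huang and Valtorta, 2006), this is the graphical criterion for identifiability.

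Let $\mathcal T=\{\overline{S(D)}:D\in\mathcal D\}$ and $\theta(P)=(p_T)_{T\in\mathcal T}$. Let $\Theta$ be the set of tuples $\theta=(\theta_T)_{T\in\mathcal T}$ of functions with values in $[1/L,L]$. It is a subset of $\mathbb L^2=\bigoplus_{T}L^2(\mathcal X_T)$. Projections act on tuples componentwise, and norms of tuples other than that of $\mathbb L^2$ are maxima over components.

For $\theta\in\Theta$, define $q_D(\theta)$ by applying the formula for $Q[D]$ to $\theta_{\overline{S(D)}}$ and then averaging over all coordinates outside $\bar D$. This last average has no effect under the causal model. It ensures that $q_D(\theta)$ depends only on $x_{\bar D}$ for every $\theta$. The parameter we study is
$$
\nu(P)=\Phi(\theta(P)),\qquad \Phi(\theta)=\int\prod_{D\in\mathcal D}q_D(\theta)\,dx_{Y^*\setminus Y}\ \in\ \mathcal H:=L^2(\mathcal X_{A\cup Y}). \tag{2}
$$
Under the causal model, $\nu(P)$ is the interventional density.

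We consider three models, $\mathcal P_{\rm hv}\subseteq\mathcal P_{\rm nm}\subseteq\mathcal P_{\rm np}$.

- The nonparametric model $\mathcal P_{\rm np}$ contains all $P$ with $1/L\le p\le L$.
- The hidden-variable model $\mathcal P_{\rm hv}$ contains those members of $\mathcal P_{\rm np}$ that arise from a causal model for $\mathcal G$.
- The nested Markov model $\mathcal P_{\rm nm}$ contains those members that satisfy the equality constraints of Richardson et al. (2023). These are identities between expressions built from $p$ by products, quotients and averages, and they hold on $\mathcal P_{\rm hv}$.

For any of these models, $\mathcal P(s,u)$ denotes the subset on which $\|\theta(P)\|_{C^s}\le L$ and $\|\nu(P)\|_{C^u}\le L$. The first bound implies $\|\nu(P)\|_{C^s}\le C$. The case $u=s$ therefore amounts to assuming smoothness of the observed marginals only.

### 2.3 Pathwise differentiability and the effective dimension

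For $D\in\mathcal D$, let $F_D=\bar D\cap(A\cup Y)$ be the set of arguments of the estimand that appear in the factor $q_D$. Define the *effective dimension* and the *nuisance dimension* by
$$
d^*=\max_{D\in\mathcal D}d(F_D),\qquad \bar d=\max_{T\in\mathcal T}d(T).
$$
We have $d^*\le\min\{\bar d,\,d(A\cup Y)\}$. We assume $\bar d\ge1$, since otherwise the problem is finite-dimensional.

The map $\Phi$ is infinitely differentiable in the supremum norm on a neighborhood of $\Theta$. We denote its $r$th derivative by $\Phi^{(r)}_\theta$ and the Hilbert–Schmidt norm by $\|\cdot\|_{\rm HS}$.

**Lemma 1** (Bounds on the derivatives of the identifying formula). *Let $\theta\in\Theta$, $1\le r\le4$, and let $f_1,\dots,f_r\in\mathbb L^2$ be bounded. For all dyadic $\kappa$ and $M$:*

(i) *$\|\Phi^{(r)}_\theta[f_1,\dots,f_r]\|_t\le C\prod_i\|f_i\|_{t_i}$ whenever $1/t=\sum_i1/t_i\le1$;*

(ii) *$\|\Pi_\kappa\Phi^{(r)}_\theta[f_1,\dots,f_{r-1},\cdot\,]\|_{\rm HS}\le C\kappa^{d^*/2}\prod_{i<r}\|f_i\|_\infty$, as an operator from $\mathbb L^2$ to $\mathcal H$;*

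(iii) *if $\|\theta\|_{C^s}\le L$, then $\|\Phi^{(r)}_\theta[f_1,\dots,f_r]\|_{(M)}\le C\prod_i\|f_i\|_{(M)}$.*

Part (ii) is where the graph enters. Boundedness of the derivative alone would give the exponent $d(A\cup Y)$ in place of $d^*$.

Following Luedtke and Chung (2024), we call $\nu$ pathwise differentiable at $P$ if there is a bounded linear map $\dot\nu_P$ from the tangent space to $\mathcal H$ such that $\|\nu(P_\epsilon)-\nu(P)-\epsilon\dot\nu_P(g)\|_2=o(\epsilon)$ along every quadratic mean differentiable submodel with score $g$. An EIF is a map $\phi_P:\mathcal X_V\to\mathcal H$ that represents the adjoint, in the sense that $\dot\nu_P^*(h)=\langle h,\phi_P(\cdot)\rangle$ almost surely for all $h\in\mathcal H$.

**Theorem 1** (Pathwise differentiability and existence of an EIF). *Let $\mathcal P_{\rm hv}\subseteq\mathcal P\subseteq\mathcal P_{\rm np}$. Relative to $\mathcal P$, the parameter $\nu$ is pathwise differentiable at every $P\in\mathcal P$. If $d^*=0$, it has a square-integrable EIF at every $P\in\mathcal P$. If $d^*>0$, there is a distribution in $\mathcal P_{\rm hv}$ with an infinitely differentiable density at which it has no EIF.*

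### 2.4 Regularized one-step estimation

Let $\widehat\theta\in\Theta$ be computed from an independent sample of size $n$. Splitting one sample in half changes only the constants below. Write $\theta=\theta(P)$ and $\Delta=\theta-\widehat\theta$. Each observation defines a tuple of signed measures $\zeta_i=(\delta_{Z_{i,T}}-\widehat\theta_T)_{T\in\mathcal T}$ with conditional mean $\Delta$.

A Hilbert–Schmidt $r$-linear map $B:(\mathbb L^2)^r\to\mathcal H$ is given by square-integrable kernels. For distinct indices, we define $B[\zeta_{i_1},\dots,\zeta_{i_r}]$ by integrating those kernels against these measures. This is well defined almost surely because $p$ is bounded. Let $\mathbb U_nB$ be the average over all tuples of distinct indices. Its conditional mean is $B[\Delta,\dots,\Delta]$.

For dyadic $K$, define
$$
\widehat\nu^{\,\rm os}=\Pi_K\Phi(\widehat\theta)+\mathbb U_n\big(\Pi_K\Phi^{(1)}_{\widehat\theta}\big).
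$$
This is the projection form of the regularized one-step estimator of Luedtke and Chung (2024), applied to (2).

### 2.5 Third-order estimation when the nuisances are rough

Higher derivatives of $\Phi$ are generally not Hilbert–Schmidt, even after applying $\Pi_K$. We therefore split each of their arguments into four ranges of resolution and retain only certain combinations.

Let $M_0$ be the smallest dyadic number with $M_0^{\bar d}\ge n$. For a dyadic $M\in[M_0,M_0^2]$, let $M_1$ be the smallest dyadic number that is at least $(M_0M)^{1/2}$, and let $M_2=M$. Set
$$
R_0=\Pi_{M_0},\qquad R_1=\Pi_{M_1}-\Pi_{M_0},\qquad R_2=\Pi_{M_2}-\Pi_{M_1},\qquad R_3=I-\Pi_{M_2}.
$$
Let $\mathcal I_r$ be the set of $i\in\{0,1,2,3\}^r$ with $\sum_ji_j-\max_ji_j\le2$, and define
$$
B_{r,M}[f_1,\dots,f_r]=\frac1{r!}\sum_{i\in\mathcal I_r}\Pi_K\Phi^{(r)}_{\widehat\theta}[R_{i_1}f_1,\dots,R_{i_r}f_r],\qquad
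\widehat\nu_M=\Pi_K\Phi(\widehat\theta)+\sum_{r=1}^3\mathbb U_nB_{r,M}.
$$
Each retained term has at most one argument of infinite rank, so $B_{r,M}$ is Hilbert–Schmidt by Lemma 1(ii). Our final estimator lets the truncation depend on the resolution at which the estimand is being recovered:
$$
\widehat\nu=\sum_{\text{dyadic }\kappa\le K}(\Pi_\kappa-\Pi_{\kappa/2})\,\widehat\nu_{M(\kappa)}. \tag{3}
$$
This flexibility is used only when $u<2s$. In that case, finer details of the estimand are estimated with a coarser truncation.

## 3 Examples of identifiable interventional densities

**Example 1** (Covariate adjustment). Take $W\to A\to Y$ and $W\to Y$. The districts in $\mathcal D$ are $\{W\}$ and $\{Y\}$, so $d^*=d_A+d_Y$ and $\bar d=d_W+d_A+d_Y$. This covers counterfactual densities, and dose-response curves for binary outcomes. Here the effective dimension equals the number of continuous arguments.

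**Example 2** (Front door). Take $A\to W\to Y$ and $A\leftrightarrow Y$, with all variables scalar. Then
$$
\nu(P)(a,y)=\int p(w\mid a)\Big\{\int p(y\mid w,a')\,p(a')\,da'\Big\}dw .
$$
The first factor contains $a$ and the second contains $y$. Hence $d^*=1$ and $\bar d=3$.

**Example 3** (Napkin). Take $W_1\to W_2\to A\to Y$, $W_1\leftrightarrow A$ and $W_1\leftrightarrow Y$, with all variables scalar. The identifying formula is a ratio of integrals. The only district in $\mathcal D$ is $\{Y\}$, so $d^*=2$ and $\bar d=4$.

**Example 4** (Many continuous treatments). For $i=1,\dots,k$, take $A_i\to W_i\to Y$ and $A_i\leftrightarrow Y$. Let each $A_i$ be scalar, and let each $W_i$ and $Y$ be binary. The estimand is a dose-response surface with $k$ continuous arguments, but $d^*=1$ and $\bar d=k$. Adding the edges $W_i\leftrightarrow W_{i+1}$ preserves identifiability and merges the mediators into one district, which raises $d^*$ to $k$.

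## 4 Performance guarantees

### 4.1 Guarantees for regularized one-step estimation

Our first guarantee requires no smoothness of the observed density and allows any method of nuisance estimation.

**Theorem 2** (Rate of convergence with arbitrary nuisance estimators). *If $P\in\mathcal P_{\rm np}$, $\|\nu(P)\|_{C^u}\le L$, $\widehat\theta\in\Theta$ and $K\asymp n^{1/(2u+d^*)}$, then*
$$
E\big[\|\widehat\nu^{\,\rm os}-\nu(P)\|_2^2\ \big|\ \widehat\theta\,\big]^{1/2}\le C\big(n^{-u/(2u+d^*)}+\|\widehat\theta-\theta(P)\|_4^2\big).
$$

In particular, an $n^{-1/4}$ rate for the nuisances in $L^4$ always suffices for the first term to dominate.

### 4.2 Guarantees for third-order estimation

For the third-order estimator, we use an initial estimate that satisfies, uniformly over $\mathcal P_{\rm np}(s,u)$,
$$
\widehat\theta\in\Theta,\qquad\|\widehat\theta\|_{C^s}\le L,\qquad E\|\Delta\|_\infty^8\le C(\log n/n)^{8s/(2s+\bar d)}. \tag{4}
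$$
Appendix C recalls a standard construction of such an estimate.

**Lemma 2** (Bias and variance at a fixed truncation). *Let $P\in\mathcal P_{\rm np}(s,u)$, assume (4), and condition on $\widehat\theta$. Then*
$$
E\widehat\nu_M=\Pi_K\{\nu(P)-e-b_M\},
$$
*where $e$ does not depend on $M$, $\|e\|_\infty\le C\|\Delta\|_\infty^4$ and $\|b_M\|_{(M)}\le CM^{-2s}$. Moreover, for dyadic $\kappa\le K$,*
$$
E\|\Pi_\kappa(\widehat\nu_M-E\widehat\nu_M)\|_2^2\le C\kappa^{d^*}M^{\bar d}/n^2 .
$$

Let $\bar u=\max(u,2s)$ and define
$$
\rho_{1,n}=n^{-\frac{u}{2u+d^*}},\qquad
\rho_{2,n}=n^{-1\big/\left(1+\frac{d^*}{2\bar u}+\frac{\bar d}{4s}\right)},\qquad
\rho_n=\max(\rho_{1,n},\rho_{2,n}).
$$

**Theorem 3** (Rate of convergence at every smoothness). *Let $u\ge s>0$ and assume (4). The values $K$ and $M(\kappa)$ in (3) can be chosen, depending only on $(n,s,u,d^*,\bar d)$, so that*
$$
\sup_{P\in\mathcal P_{\rm np}(s,u)}\big(E\|\widehat\nu-\nu(P)\|_2^2\big)^{1/2}\le C\rho_n .
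$$

No marginal density is assumed known, and no logarithmic factor is lost. When $d^*=0$, the rate is $n^{-1/2}\vee n^{-4s/(4s+\bar d)}$, which is familiar from integral functionals and average treatment effects (Birgé and Massart, 1995; Robins et al., 2009). When $d^*=\bar d$, it has the form found for conditional average treatment effects, under different assumptions, by Kennedy et al. (2024) and Liu and Neykov (2026).

## 5 Lower bounds and minimax rates

### 5.1 A lower bound for every graph

For a model $\mathcal P$, define the minimax risk
$$
\mathfrak R_n(\mathcal P)=\inf_{\widetilde\nu}\ \sup_{P\in\mathcal P(s,u)}\big(E\|\widetilde\nu-\nu(P)\|_2^2\big)^{1/2}.
$$
For the hidden-variable model we also need the constant
$$
u_0=\min\Big\{(|D|-1)\,d\big(F_D\setminus\overline{\{v\}}\big)\ :\ D\in\mathcal D,\ d(F_D)=d^*,\ v\in D\Big\}. \tag{5}
$$
It is zero whenever some vertex of a maximizing district has all continuous members of $F_D$ among itself and its parents. This holds in every graph without hidden variables, in Examples 1–3, and in the first graph of Example 4.

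**Theorem 4** (Lower bound in terms of the effective dimension). *For all $u\ge s>0$, we have $\mathfrak R_n(\mathcal P_{\rm nm})\ge c\rho_{1,n}$. If also $u\ge u_0$, then $\mathfrak R_n(\mathcal P_{\rm hv})\ge c\rho_{1,n}$. The latter bound remains valid if the treatments are known to be assigned independently and uniformly at random.*

The proof constructs mechanisms whose perturbations cancel unless all vertices of a maximizing district take part. The resulting interaction is then carried along directed paths to the outcomes. Combining Theorems 3 and 4 gives our main conclusion.

**Corollary 1** (Minimax rate). *Suppose that $u\ge s>0$ and*
$$
\frac{\bar d}{4s}+\frac{d^*}{2\bar u}\le1+\frac{d^*}{u}. \tag{6}
$$
*Then $\mathfrak R_n(\mathcal P)\asymp n^{-u/(2u+d^*)}$ for $\mathcal P=\mathcal P_{\rm np}$ and $\mathcal P=\mathcal P_{\rm nm}$. The same is true for $\mathcal P=\mathcal P_{\rm hv}$ if $u\ge u_0$.*

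Condition (6) says exactly that $\rho_{2,n}\le\rho_{1,n}$. It holds for every $u$ when $s\ge\bar d/4$. When $u=s$, it reduces to $4s\ge\bar d-3d^*$.

If (6) holds and $u\ge u_0$, observational data therefore achieve the same minimax rate as uniformly randomized treatments. The complexity of the identifying formula affects only the constants and the amount of smoothness that (6) demands.

### 5.2 Sharpness below the smoothness threshold

**Theorem 5** (Sharpness of the full rate). *For all integers $0\le d^*\le\bar d$ with $\bar d\ge1$, there are a graph without bidirected edges and an interventional density with these two dimensions such that, for all $u\ge s>0$,*
$$
\mathfrak R_n(\mathcal P_{\rm hv})\asymp\mathfrak R_n(\mathcal P_{\rm np})\asymp\rho_n .
$$

Thus $\rho_n$ is the slowest minimax rate among all identifiable interventional densities with given $(d^*,\bar d)$. In particular, (6) cannot be weakened without using further features of the graph.

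### 5.3 Faster rates in the hidden-variable model

For discrete variables, the hidden-variable and nested Markov models have the same dimension and differ through inequality constraints (Evans, 2018). One might expect that such constraints cannot change a rate of convergence. The graph underlying the inequalities of Bell (1964) shows that they can.

**Theorem 6** (Separation between the two models). *Consider $A_1\to Y_1\leftrightarrow Y_2\leftarrow A_2$, with scalar treatments, binary outcomes and estimand $p(y_1,y_2\mid\mathrm{do}(a_1,a_2))$. If $s=u<1/2$, then*
$$
\mathfrak R_n(\mathcal P_{\rm nm})\asymp n^{-u/(2u+2)},\qquad
\mathfrak R_n(\mathcal P_{\rm hv})\le C(\log n/n)^{u/(4u+1)} .
$$

The second rate is polynomially faster. Some restriction on $u$ is therefore necessary in the second part of Theorem 4. We do not claim that the value in (5), which is $1$ for this graph, is the smallest possible.

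## 6 Minimax rates in the examples

Take $u=s$, so that only smoothness of the observed marginals is assumed. Corollary 1 gives the following rates in all three models.

| Setting | Continuous arguments | Minimax rate | Sufficient condition |
|---|---|---|---|
| Example 1 with $d_A+d_Y=1$ | $1$ | $n^{-s/(2s+1)}$ | $4s\ge d_W-2$ |
| Example 2 | $2$ | $n^{-s/(2s+1)}$ | any $s>0$ |
| Example 3 | $2$ | $n^{-s/(2s+2)}$ | any $s>0$ |
| Example 4, unconfounded mediators | $k$ | $n^{-s/(2s+1)}$ | $4s\ge k-3$ |

With confounded mediators, the rate in Example 4 becomes $n^{-s/(2s+k)}$. This holds for all $s$ in the nested Markov model, and for $s\ge(k-1)^2$ in the hidden-variable model. A hidden variable that is harmless for identification can thus restore the curse of dimensionality.

## 7 Discussion

Two regimes remain unresolved. When (6) fails, Theorem 5 determines the worst rate over graphs with given dimensions, but a particular graph may admit a faster one. When $u<u_0$, the rate in the hidden-variable model can differ from $\rho_{1,n}$, as Theorem 6 shows, and we do not have a general formula for it.

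We have considered joint interventional densities. Since $\nu(P)$ is bounded away from zero, our upper bounds carry over to conditional densities computed from it. Factors can cancel in such a ratio, however, so the effective dimension may then be smaller. It would be useful to determine the rates for these estimands.

Our estimators use knowledge of $s$ and $u$, and our constants depend on the graph and on the bounds for the density. Adaptive estimation, confidence sets that exploit the effective dimension, and graphs that grow with the sample size are natural next problems.

# Appendices

## A A family of submodels for an arbitrary graph

Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $|\psi|\le1$ and $\int\psi=0$. For an integer $K\ge1$, indices $j\in\{0,\dots,K-1\}^{d^*}$ and signs $\omega=(\omega_j)$, define functions on $[0,1]^{d^*}$ by
$$
\psi_j(x)=\prod_{l=1}^{d^*}\psi(4Kx_l-j_l),\qquad\Psi_\omega=\sum_j\omega_j\psi_j .
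$$
The $\psi_j$ have disjoint supports in $[0,1/4]^{d^*}$. Hence $|\Psi_\omega|\le1$ and $\|\Psi_\omega\|_{C^t}\le CK^t$ for $t\in\{s,u\}$. If $d^*=0$, there is a single index and $\Psi_\omega=\pm1$.

Let $D$ and $v_0\in D$ attain the minimum in (5). We regard $\psi_j$ and $\Psi_\omega$ as functions of the $d^*$ continuous coordinates of $x_{F_D}$.

**Lemma S1.** *There are infinitely differentiable functions $p_0>0$, $\gamma$ and $\chi$, not depending on $K$, with $|\gamma|\le1$ and $\|\psi_j\chi\|_2^2=cK^{-d^*}$, for which the following holds. Let $p_{\omega,\tau}=p_0(1+\tau\Psi_\omega\gamma)$.*

(i) *If $0\le\tau\le2^{-|D|}K^{-u_0}$, then $p_{\omega,\tau}$ arises from a causal model for $\mathcal G$ with $f_v=1$ for all $v\in A$.*

(ii) *If $0\le\tau\le1/2$, then $P_{\omega,\tau}\in\mathcal P_{\rm nm}$ and $\nu(P_{\omega,\tau})=1+\tau\Psi_\omega\chi$.*

*Proof.* **Paths to the outcomes.** For each vertex $v$, choose a nonzero smooth function $\chi_v$ on $\mathcal X_v$ with $|\chi_v|\le1$ and $\int\chi_v=0$. If $v$ is continuous, also require $\chi_v=1$ on $[0,1/4]^{d_v}$.

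For each $w\in Y^*\setminus Y$, choose one child $c(w)\in Y^*$. Let $V_0$ be the smallest set that contains $D$ and contains $c(w)$ whenever it contains $w\notin Y$. For $v\in V_0$, put
$$
\gamma_v=\chi_v\prod_{w\in V_0\setminus Y:\ c(w)=v}\chi_w .
$$
Set $f_v=1$ for $v\notin V_0$, which includes all treatments. Set $f_v=1+\gamma_v/2$ for $v\in V_0\setminus D$. Define $p_0=\prod_{v\in V_0\setminus D}f_v$ and $\gamma=\prod_{v\in D}\gamma_v$.

**Mechanisms in the district.** Assign each continuous $w\in F_D$ to a vertex $v\in D$ with $w\in\overline{\{v\}}$, choosing $v_0$ whenever possible. Split each index as $j=(i,J)$, where $i$ corresponds to the coordinates assigned to $v_0$. The index $J$ takes $N$ values, where $N^{|D|-1}=K^{u_0}$.

For $v\ne v_0$, let $\psi_{v,J}$ be the product of those factors of $\psi_j$ whose coordinates are assigned to $v$. Define $\psi_{v_0,J}$ by multiplying the corresponding product for $v_0$ by $\omega_{i,J}$ and summing over $i$. Empty products equal one. These functions are bounded by one, and
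$$
\sum_J\prod_{v\in D}\psi_{v,J}=\Psi_\omega .
$$

Take a spanning tree of $D$ made of bidirected edges. Give each tree edge $e$ the hidden variable $(\xi_e,J_e)$, consisting of a uniform sign and an independent uniform value of $J$. Let $\eta_v=\psi_{v,J}$ if all tree edges at $v$ carry the same index $J$, and let $\eta_v=0$ otherwise. If $|D|=1$, then $J$ has only one value and we take $\eta_{v_0}=\Psi_\omega$. For $v\in D$, set
$$
f_v=1+\tfrac12\,t_v\,\gamma_v\,\eta_v\prod_{e\ni v}\xi_e ,
$$
where the product is over tree edges, $t_{v_0}=2^{|D|}K^{u_0}\tau$, and $t_v=1$ otherwise.

Under the condition in (i), $f_v\ge1/2$. It depends only on $x_v$, the parents of $v$, and the hidden variables at $v$. It also integrates to one in $x_v$. Indeed, if $\eta_v$ does not involve $x_v$, this follows from $\int\chi_v=0$. If it does, it follows from $\int\psi=0$, because $\chi_v=1$ on the support of the bumps.

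Now expand $\prod_{v\in D}f_v$ as a sum over subsets of $D$. Averaging over the signs removes every subset that contains exactly one endpoint of some tree edge, so only $\emptyset$ and $D$ remain. The term for $D$ vanishes unless all $J_e$ agree, and each common value has probability $N^{-(|D|-1)}$. Hence $E\prod_{v\in D}f_v=1+\tau\Psi_\omega\gamma$, which proves (i).

**The interventional density.** Since $f_v=1$ on $A$, the interventional density in this causal model is the marginal of $p_{\omega,\tau}$ on $A\cup Y$. Expand $p_{\omega,\tau}$ as a sum over sets $R\subseteq V_0$ that contain all or none of $D$.

For $w\in V_0\setminus Y$, the variable $x_w$ appears only through $\chi_w$, once in $\gamma_w$ and once in $\gamma_{c(w)}$. Averaging over $x_w$ therefore removes $R$ unless it contains both or neither of $w$ and $c(w)$. Every vertex of $V_0$ is reached from $D$ by iterating $c$, so only $R=\emptyset$ and $R=V_0$ remain. This gives $\nu(P_{\omega,\tau})=1+\tau\Psi_\omega\chi$, where
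$$
\chi=2^{-|V_0\setminus D|}\prod_{w\in V_0\setminus Y}\|\chi_w\|_2^2\prod_{y\in V_0\cap Y}\chi_y .
$$
For continuous $y\in F_D$, we have $\chi_y=1$ on the support of $\psi_j$. It follows that $\|\psi_j\chi\|_2^2=cK^{-d^*}$.

**Larger perturbations.** For $|\tau|<1$, $p_{\omega,\tau}$ is continuous and positive. Any expression built from it by products, quotients and averages is therefore real analytic in $\tau\in(-1,1)$. The normalization, the nested Markov identities, and the formula for $\nu$ all hold on the interval in (i). They consequently hold on all of $(-1,1)$. For $\tau\le1/2$, the density lies in $[1/L,L]$ because $L$ is large. This proves (ii). ∎

## B Proofs for Section 2

*Proof of Lemma 1.* Regard all functions as functions on $\mathcal X_V$. Call a function an *intermediate* if it, or its reciprocal, arises in the course of evaluating (2). Products, quotients and averages preserve positive upper and lower bounds, so all intermediates lie between two positive constants, uniformly over $\Theta$.

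By the chain and product rules, the $r$th derivative of any intermediate, including $q_D$ and $\Phi$, is a finite sum of expressions of one type. Each expression uses one component of each of $f_1,\dots,f_r$ exactly once, and combines these with intermediates by products and averages.

Averaging is a contraction on $L^t$ for $t\ge1$. Hölder's inequality therefore gives (i), both for $\Phi$ and for each $q_D$. In particular, these derivatives extend continuously to $\mathbb L^2$ in any one argument when the others are bounded.

For (iii), note that $\|fg\|_{(M)}\le C\|f\|_{(M)}\|g\|_{(M)}$ and that averaging does not increase $\|\cdot\|_{(M)}$. If $\|\theta\|_{C^s}\le L$, all intermediates have bounded $C^s$ norms, and hence bounded $\|\cdot\|_{(M)}$ norms by (1). The same description of the derivatives now gives (iii).

For (ii), apply the product rule to (2). In each resulting term, the last argument enters exactly one factor $q_D$. The operator in (ii) is thus a finite sum of terms $\Pi_\kappa GB$, where $B:\mathbb L^2\to L^2(\mathcal X_{\bar D})$ and
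$$
Gg=\int g\,w\;dx_{Y^*\setminus Y},\qquad\|B\|_{\rm op}\|w\|_\infty\le C\prod_{i<r}\|f_i\|_\infty .
$$
Here $w$ is a function on $\mathcal X_{A\cup Y^*}$, formed from the remaining factors and their derivatives.

The range of $\Pi_\kappa$ in $\mathcal H$ has an orthonormal product basis $h_a(x_{F_D})\,h'_b(x_{(A\cup Y)\setminus\bar D})$, in which $a$ takes at most $C\kappa^{d(F_D)}$ values. For these functions,
$$
G^*(h_ah'_b)(x_{\bar D})=h_a(x_{F_D})\int h'_b\,w\;dx_{(A\cup Y^*)\setminus\bar D}.
$$
For fixed $x_{\bar D}$, Bessel's inequality bounds the sum over $b$ of the squared integrals by $\|w\|_\infty^2$. Therefore
$$
\|\Pi_\kappa G\|_{\rm HS}^2=\sum_{a,b}\|G^*(h_ah'_b)\|_2^2\le\|w\|_\infty^2\sum_a\|h_a\|_2^2\le C\kappa^{d^*}\|w\|_\infty^2 .
$$
Since $\|\Pi_\kappa GB\|_{\rm HS}\le\|\Pi_\kappa G\|_{\rm HS}\|B\|_{\rm op}$, this proves (ii). ∎

*Proof of Theorem 1.* Let $\{P_\epsilon\}\subset\mathcal P$ be quadratic mean differentiable at $P$ with score $g$. The densities are uniformly bounded, so
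$$
\epsilon^{-1}(p_\epsilon-p)=\epsilon^{-1}\big(p_\epsilon^{1/2}-p^{1/2}\big)\big(p_\epsilon^{1/2}+p^{1/2}\big)\to gp\quad\text{in }L^2 .
$$
Put $\Delta_\epsilon=\theta(P_\epsilon)-\theta$. Then $\Delta_\epsilon/\epsilon$ converges in $\mathbb L^2$ to the tuple $\dot\theta(g)$ of marginals of $gp$. Since $\Theta$ is convex,
$$
\epsilon^{-1}\{\nu(P_\epsilon)-\nu(P)\}=\int_0^1\Phi^{(1)}_{\theta+t\Delta_\epsilon}[\Delta_\epsilon/\epsilon]\,dt .
$$
By Lemma 1(i), the operators in the integrand are uniformly bounded on $\mathbb L^2$. The same lemma with $r=2$ gives $\|(\Phi^{(1)}_{\theta+t\Delta_\epsilon}-\Phi^{(1)}_\theta)f\|_2\le C\|f\|_\infty\|\Delta_\epsilon\|_2$ for bounded $f$. As bounded functions are dense, these operators converge strongly to $\Phi^{(1)}_\theta$, uniformly in $t$. Hence $\nu$ is pathwise differentiable, with $\dot\nu_P(g)=\Phi^{(1)}_\theta[\dot\theta(g)]$.

If $d^*=0$, then $\Phi(\theta)$ depends on no continuous coordinate and so takes values in a fixed finite-dimensional space. For an orthonormal basis $(h_k)$ of that space, $\sum_k\dot\nu_P^*(h_k)h_k$ is a square-integrable EIF.

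Now let $d^*>0$, and suppose that an EIF $\phi$ exists at the distribution with density $p_0$ from Lemma S1. For each $K$, take all $\omega_j=1$. By that lemma, $g_K=\Psi_\omega\gamma$ is the score of a submodel of $\mathcal P_{\rm hv}$, with $|g_K|\le1$ and $h_K:=\dot\nu_{P_0}(g_K)=\Psi_\omega\chi$. The norm $\|h_K\|_2$ is a positive constant.

Each bump has mean zero and its support shrinks as $K\to\infty$, so $h_K\to0$ weakly. Thus $\dot\nu_{P_0}^*(h_K)=\langle h_K,\phi(\cdot)\rangle\to0$ almost surely. This sequence is bounded in $L^2(P_0)$, so it also tends to zero in $L^1(P_0)$. But then
$$
\|h_K\|_2^2=\langle g_K,\dot\nu^*_{P_0}(h_K)\rangle_{L^2(P_0)}\le\|\dot\nu_{P_0}^*(h_K)\|_{L^1(P_0)}\to0,
$$
which is a contradiction. ∎

## C Proofs for Section 4

We first record a variance bound. Condition on $\widehat\theta$ and let $B$ be a Hilbert–Schmidt $r$-linear map with $r\le3$. For $I\subseteq\{1,\dots,r\}$, let $B_I$ be the map obtained by inserting $\Delta$ in the arguments outside $I$. Then
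$$
E\|\mathbb U_nB-B[\Delta,\dots,\Delta]\|_2^2\le C\sum_{I\ne\emptyset}n^{-|I|}\|B_I\|_{\rm HS}^2 . \tag{S1}
$$
To see this, write $\zeta_i=\Delta+\varepsilon_i$, where the $\varepsilon_i$ are independent and centered, and expand. The term indexed by $I$ is an average of $B_I$ evaluated at $|I|$ distinct $\varepsilon_i$. Two summands are uncorrelated unless they use the same set of indices. Each summand has second moment at most $C\|B_I\|_{\rm HS}^2$ because $p\le L$. This gives (S1).

*Proof of Theorem 2.* The conditional mean of the estimator is $\Pi_K\{\Phi(\widehat\theta)+\Phi^{(1)}_{\widehat\theta}[\Delta]\}$. By Taylor's theorem and Lemma 1(i) with $t_1=t_2=4$, it is within $C\|\Delta\|_4^2$ of $\Pi_K\nu(P)$. By (1), $\|\nu(P)-\Pi_K\nu(P)\|_2\le CK^{-u}$. By (S1) and Lemma 1(ii), the conditional variance is at most $CK^{d^*}/n$. Substituting the choice of $K$ completes the proof. ∎

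*Proof of Lemma 2.* **Bias.** Let $e$ be the remainder in the third-order Taylor expansion of $\Phi(\theta)$ about $\widehat\theta$. Lemma 1(i) gives $\|e\|_\infty\le C\|\Delta\|_\infty^4$. Since $R_0+R_1+R_2+R_3=I$, the stated formula for the mean holds with
$$
b_M=\sum_{r=2}^3\frac1{r!}\sum_{i\notin\mathcal I_r}\Phi^{(r)}_{\widehat\theta}[R_{i_1}\Delta,\dots,R_{i_r}\Delta].
$$
We have $\|\Delta\|_{C^s}\le2L$. Hence (1) gives $\|R_0\Delta\|_{(M)}\le C$ and $\|R_i\Delta\|_{(M)}\le CM_{i-1}^{-s}$ for $i=1,2,3$.

An omitted index either has two entries equal to $3$, or has three entries whose sorted values are at least $1$, $2$ and $2$. By Lemma 1(iii), a term of the first kind has $\|\cdot\|_{(M)}$ norm at most $CM^{-2s}$. A term of the second kind has norm at most
$$
CM_0^{-s}M_1^{-2s}\le CM_0^{-2s}M^{-s}\le CM^{-2s},
$$
where the last step uses $M\le M_0^2$.

**Variance.** For $i\le2$, the range of $\Pi_{M_i}$ in $\mathbb L^2$ has an orthonormal basis $(h_a)$ whose members are each supported on one cube and bounded by $CM_i^{\bar d/2}$. A bounded number of them are supported on any one cube. For independent random signs $\xi_a$, it follows that $\|R_i\sum_a\xi_ah_a\|_\infty^2\le CM_i^{\bar d}$. Since $R_i=R_i\Pi_{M_i}$, every linear map $G$ into a Hilbert space satisfies
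$$
\|GR_i\|_{\rm HS}^2=E_\xi\Big\|GR_i\sum_a\xi_ah_a\Big\|^2 . \tag{S2}
$$

Fix a retained term $B=\Pi_\kappa\Phi^{(r)}_{\widehat\theta}[R_{i_1}\cdot,\dots,R_{i_r}\cdot]$ and a nonempty set $I$. Choose $j_0\in I$ with the largest value of $i_j$. Apply (S2), with independent signs, to each argument in $I\setminus\{j_0\}$. These arguments have $i_j\le2$ by the definition of $\mathcal I_r$. The arguments outside $I$ contain the bounded functions $R_{i_j}\Delta$. Since $\Phi^{(r)}_{\widehat\theta}$ is symmetric and $R_{i_{j_0}}$ is an orthogonal projection, Lemma 1(ii) applies to argument $j_0$ and gives
$$
\|B_I\|_{\rm HS}^2\le C\kappa^{d^*}\prod_{j\in I\setminus\{j_0\}}M_{i_j}^{\bar d}.
$$
For $i\le2$, we have $M_i^{\bar d}\le Cn(M^{\bar d}/n)^{i/2}$, where $M^{\bar d}/n\ge1$. Also, $\sum_{j\in I\setminus\{j_0\}}i_j\le\sum_ji_j-\max_ji_j\le2$. Hence $n^{-|I|}\|B_I\|_{\rm HS}^2\le C\kappa^{d^*}M^{\bar d}/n^2$. Applying (S1) to each of the finitely many retained terms completes the proof. ∎

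*Construction of an initial estimate satisfying (4).* Apply $\Pi_J$ to the empirical marginals, with dyadic $J\asymp(n/\log n)^{1/(2s+\bar d)}$. The bias is at most $CJ^{-s}$ in the supremum norm. Bernstein's inequality and a union bound over the basis coefficients bound the eighth moment of the stochastic error in that norm by $C(J^{\bar d}\log n/n)^4$. Replace this estimate by a nearest point, in the supremum norm, of the compact set $\{\theta'\in\Theta:\|\theta'\|_{C^s}\le L\}$. This at most doubles the error.

*Proof of Theorem 3.* Write $\rho=\rho_n$ and $m=\rho^{-1/(2s)}$. Let $K$ be the smallest dyadic number that is at least $\rho^{-1/u}$. The inequalities $\rho\ge\rho_{1,n}$ and $\rho\ge\rho_{2,n}$ give
$$
K^{d^*}/n\le C\rho^2,\qquad\rho^{-d^*/\bar u}\,m^{\bar d}/n^2\le\rho^2 . \tag{S3}
$$
The second inequality implies $m\le M_0^2$. All truncation levels below are rounded up to dyadic numbers, and so they lie in $[M_0,M_0^2]$.

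Put $\Pi'_\kappa=\Pi_\kappa-\Pi_{\kappa/2}$. By Lemma 2,
$$
\widehat\nu-\nu(P)=-(I-\Pi_K)\nu(P)-\Pi_Ke-\sum_\kappa\Pi'_\kappa b_{M(\kappa)}+\sum_\kappa\Pi'_\kappa\big(\widehat\nu_{M(\kappa)}-E[\widehat\nu_{M(\kappa)}\mid\widehat\theta\,]\big).
$$
The first term has norm at most $CK^{-u}\le C\rho$. For the second, (4) gives
$$
E\|e\|_2^2\le C(\log n/n)^{8s/(2s+\bar d)}\le Cn^{-8s/(4s+\bar d)}\le C\rho_{2,n}^2 .
$$
It remains to bound the third term, which is the truncation bias, and the variance of the fourth. There are three cases.

*Case 1: $u\ge2s$ or $d^*=0$.* Take $M(\kappa)=\max(M_0,m)$ for all $\kappa$, so that both sums telescope. The truncation bias is at most $Cm^{-2s}=C\rho$. The variance is at most $CK^{d^*}(n+m^{\bar d})/n^2$. Since $d^*/u=d^*/\bar u$, this is at most $C\rho^2$ by (S3).

*Case 2: $u<2s$ and $d^*=\bar d$.* Take $M(\kappa)=M_0$ for all $\kappa$. The truncation bias is at most $Cn^{-2s/\bar d}\le Cn^{-u/d^*}\le C\rho$. The variance is at most $CK^{d^*}/n\le C\rho^2$.

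*Case 3: $u<2s$ and $0<d^*<\bar d$.* Let $t=(1+d^*/\bar d)/2$, so that $t<1$ and $t\bar d>d^*$. Take
$$
M(\kappa)=\max\{M_0,\ m\min(1,m/\kappa)^t\}.
$$
The levels $\kappa\le m$ share one truncation, so together they contribute at most $Cm^{-4s}$ to the squared bias. For the other levels, (1) and Lemma 2 give $\|\Pi'_\kappa b_M\|_2\le CM^{-2s}\min\{1,(M/\kappa)^s\}\le C(M\kappa)^{-s}$. Their contribution is therefore at most
$$
Cm^{-4s}\sum_{\text{dyadic }\kappa>m}(m/\kappa)^{2s(1-t)}\le Cm^{-4s}=C\rho^2 .
$$
The projections $\Pi'_\kappa$ are mutually orthogonal, so Lemma 2 bounds the variance by
$$
\frac C{n^2}\sum_{\text{dyadic }\kappa\le K}\kappa^{d^*}\big\{n+m^{\bar d}\min(1,m/\kappa)^{t\bar d}\big\}\le C\Big(\frac{K^{d^*}}n+\frac{m^{d^*+\bar d}}{n^2}\Big).
$$
Here $m^{d^*}=\rho^{-d^*/\bar u}$, so the right-hand side is at most $C\rho^2$ by (S3). ∎

## D Proofs for Section 5

We use Assouad's lemma in the following form (Tsybakov, 2009, Theorem 2.12). Let $\nu_\omega=\nu_0+\sum_j\omega_jh_j$, where the $\omega_j$ are signs and the $h_j\in\mathcal H$ are orthogonal. Let $Q_\omega$ be a mixture of laws of the data, under each of which the estimand equals $\nu_\omega$. Suppose that the squared Hellinger distance satisfies $H^2(Q_\omega,Q_{\omega'})\le1$ whenever $\omega$ and $\omega'$ differ in one entry. Then every estimator has worst-case mean squared error at least $c\sum_j\|h_j\|_2^2$.

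*Proof of Theorem 4.* Apply Lemma S1 with $K=\lceil n^{1/(2u+d^*)}\rceil$ and $\tau=c_0K^{-u}$, where $c_0\le2^{-|D|}$ is a small constant. The $C^u$ norms of $p_{\omega,\tau}$ and $\nu(P_{\omega,\tau})$ are bounded uniformly in $K$ and $\omega$. Since $s\le u$ and $L$ is large, $P_{\omega,\tau}\in\mathcal P_{\rm nm}(s,u)$. If $u\ge u_0$, part (i) of the lemma shows that these distributions lie in $\mathcal P_{\rm hv}(s,u)$ and have uniformly randomized treatments.

For sign vectors that differ only in entry $j$,
$$
H^2(P^n_{\omega,\tau},P^n_{\omega',\tau})\le Cn\tau^2\|\psi_j\|_2^2\le Cc_0^2\,nK^{-2u-d^*}\le1
$$
when $c_0$ is small enough. Assouad's lemma with $h_j=\tau\psi_j\chi$ gives a mean squared error of at least $c\tau^2\ge c\rho_{1,n}^2$. ∎

*Proof of Theorem 5.* **The graph.** Take three root vertices: $W_1\in[0,1]^{d^*}$, $W_2\in[0,1]^{\bar d-d^*}$, and $G=(G_1,G_2)\in\{0,1\}^{\bar d}\times\{-1,1\}$. Omit $W_1$ or $W_2$ if its dimension is zero. Make each root a parent of a binary treatment $A$ and of a binary outcome $O$, and add the edge $A\to O$. The estimand $p(w_1,o\mid\mathrm{do}(a))$ has the required dimensions, and $u_0=0$. By Theorems 3 and 4, it suffices to show that $\mathfrak R_n(\mathcal P_{\rm hv})\ge c\rho_{2,n}$ for large $n$.

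**The distributions.** Write $\rho=\rho_{2,n}$ and, for a small constant $c_0$, set
$$
M=\lceil\rho^{-1/(2s)}\rceil,\qquad K=\lceil\rho^{-1/\bar u}\rceil\le M,\qquad\tau^2=c_0\rho .
$$
Choose a smooth function $\varphi$ supported in $[0,2]$ with $\sum_{k\in\mathbb Z}\varphi(\cdot-k)^2=1$. Let $w=(w_1,w_2)$. For signs $\lambda_i$ indexed by $i\in\{-1,\dots,M-1\}^{\bar d}$, define
$$
\Lambda(w,g)=\tau g_2\sum_i\lambda_i\,1\{g_1\equiv i\bmod2\}\prod_{l=1}^{\bar d}\varphi(Mw_l-i_l).
$$
The $i$th summand vanishes outside the cell $C_i=\{g_1\equiv i\bmod2,\ Mw-i\in[0,2)^{\bar d}\}$. These cells partition the sample space up to a null set, and each has measure at most $CM^{-\bar d}$. For every $w$ and $\lambda$,
$$
\int\Lambda\,dg=0,\qquad\int\Lambda^2\,dg=2^{-\bar d}\tau^2 .
$$

Let the roots be independent and uniform. With $\Psi_\omega$ as in Appendix A, now regarded as a function of $w_1$, set
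$$
P(A=1\mid w,g)=\tfrac12+\Lambda,\qquad P(O=1\mid a,w,g)=\tfrac12+a\,\Psi_\omega(\Lambda-2\Lambda^2).
$$
The estimand is then $1-a(2o-1)2^{2-\bar d}\tau^2\Psi_\omega(w_1)$. It does not depend on $\lambda$, and its $C^u$ norm is at most $1+C\tau^2K^u\le L$. The observed density is
$$
p_{\omega,\lambda}=1+2(2a-1)\Lambda+2a(2o-1)\Psi_\omega\Lambda(1-4\Lambda^2).
$$
Because $K\le M$, its $C^s$ norm is at most $1+C\tau M^s\le L$. All of these distributions therefore belong to $\mathcal P_{\rm hv}(s,u)$. The expression $p_{\omega,\lambda}-1$ is odd in $\Lambda$. On $C_i$, it thus equals $\lambda_if_{i,\omega}$ for a function $f_{i,\omega}$ that is supported on $C_i$, does not depend on $\lambda$, and satisfies $\|f_{i,\omega}\|_2^2\le C\tau^2M^{-\bar d}$.

**The mixtures.** It suffices to prove the lower bound for a Poisson process with intensity $2np$. Indeed, any estimator can be clipped to have bounded loss, and such a process has fewer than $n$ points with probability at most $e^{-cn}$.

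Let $Q_\omega$ be the law of this process when the $\lambda_i$ are independent uniform signs. Under $Q_\omega$, the restrictions to different cells are independent. On $C_i$, the chi-squared divergence from the process with constant intensity $2n$ is
$$
E_{\lambda_i,\lambda_i'}\exp\big(2n\lambda_i\lambda_i'\|f_{i,\omega}\|_2^2\big)-1=\cosh\big(2n\|f_{i,\omega}\|_2^2\big)-1,
$$
where $\lambda_i'$ is an independent copy of $\lambda_i$. The definition of $\rho$ gives $n^2\tau^4M^{-\bar d}K^{-d^*}\le c_0^2$, and hence $n\tau^2M^{-\bar d}\le c_0$. The divergence is therefore at most $Cn^2\tau^4M^{-2\bar d}$.

Changing one entry of $\omega$ changes $f_{i,\omega}$ in at most $CM^{\bar d}K^{-d^*}$ cells, since $K\le M$. Squared Hellinger distance is bounded by chi-squared divergence and is subadditive over products. The triangle inequality in each affected cell now gives
$$
H^2(Q_\omega,Q_{\omega'})\le Cn^2\tau^4M^{-\bar d}K^{-d^*}\le Cc_0^2\le1 .
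$$
By Assouad's lemma, the mean squared error is at least $c\tau^4\ge c\rho_{2,n}^2$. ∎

*Proof of Theorem 6.* Here $d^*=\bar d=2$, so (6) holds and Corollary 1 gives the first claim. For the second, we use a standard nuclear norm argument from matrix completion (compare Koltchinskii et al., 2011).

Fix $(y_1,y_2)$ and regard $p$ as a kernel in $(a_1,a_2)$. Under $\mathcal P_{\rm hv}$, it is the average over the hidden variable of the rank-one kernels $(p_{A_1}f_{Y_1})\otimes(p_{A_2}f_{Y_2})$. Both factors are bounded by $2L$, so $p$ has nuclear norm at most $4L^2$.

Let $\bar p$ be the projection of this kernel onto histograms on a $k\times k$ grid. It obeys the same nuclear norm bound, and $\|p-\bar p\|_2\le Ck^{-u}$. In the orthonormal histogram basis, the empirical histogram $\widehat p$ is an average of $n$ independent matrices with mean $\bar p$. Each matrix $X$ has at most one nonzero entry, equal to $4k$, and satisfies $\|EXX^\top\|_{\rm op}\vee\|EX^\top X\|_{\rm op}\le Ck$. For $k\le Cn/\log n$, the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) gives
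$$
E\|\widehat p-\bar p\|_{\rm op}\le C(k\log n/n)^{1/2}.
$$

Let $\widetilde p$ be the Hilbert–Schmidt projection of $\widehat p$ onto the nuclear norm ball of radius $4L^2$. This ball is convex and contains $\bar p$, so
$$
\|\widetilde p-\bar p\|_2^2\le\langle\widehat p-\bar p,\ \widetilde p-\bar p\rangle\le8L^2\|\widehat p-\bar p\|_{\rm op}.
$$
Taking $k\asymp(n/\log n)^{1/(4u+1)}$ yields $E\|\widetilde p-p\|_2^2\le C(\log n/n)^{2u/(4u+1)}$.

Carry this out for all four values of $(y_1,y_2)$, clip the result to $[1/L,L]$, and apply $\Phi$. Clipping does not increase the error, and $\Phi$ is Lipschitz in $L^2$ on $\Theta$ by Lemma 1(i). This proves the second claim. ∎
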